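# Stable Weight Selection for Deep ReLU Nets via Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU nets approximate spatially inhomogeneous functions well because they can move their units to the places where the target is rough. Known constructions move them discontinuously. DeVore, Hanin and Petrova (2021) asked which rate survives on Besov balls if the weights must depend continuously on the target, or if weight selection and realization must both be Lipschitz.

We show that for nets of fixed width and depth $n$ the answer is $\Theta(n^{-s/d})$, for every Besov ball of smoothness $s$ that is compact in $L_p([0,1]^d)$. For $1\le p<\infty$ both Lipschitz constants are independent of $n$. For $p=\infty$ one is bounded and the other is $O((\log\log n)^2)$. The proof adapts the dropout argument for mode connectivity of Kuditipudi et al. (2019).

## 1 Introduction

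An approximation theorem for neural nets assigns weights to every target function. For the assignment to be numerically meaningful, nearby targets should get nearby weights, and nearby weights should compute nearby functions. This has a price. On the unit ball of the Besov space $B^s_q(L_\tau)$, no method with $n$ continuously chosen parameters has $L_p$ error of smaller order than $n^{-s/d}$.

When $\tau\ge p$, a fixed grid attains this rate. When $\tau<p$, the target can have localized singularities, and a fixed grid gives only $n^{-s/d+1/\tau-1/p}$, which can be arbitrarily slow. A net can do better by spending its units on the largest multiscale coefficients of the target. However, its weights then jump whenever the set of large coefficients changes.

DeVore, Hanin and Petrova (2021) note that nets were known to attain $n^{-s/d}$ continuously only for $\tau\ge p$. They pose the problem of finding upper and lower bounds for all compactly embedded Besov balls, in two settings: continuous selection, and Lipschitz selection with Lipschitz realization.

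The obstacle resembles the one in *mode connectivity*, where one net must be deformed into another without raising the loss. Kuditipudi et al. (2019) overcome it with two observations. A unit whose output weight is zero can be rewired for free, and a *dropout-stable* net can afford to have many such units. They use this to join two nets by a path. We use it to choose nets for all targets at once.

First, in Section 3 we store a sparse vector in a redundant collection of units. A unit fades out when two coordinates compete for it, and changes owner only while its output is zero. Every sparse vector survives the resulting dropout.

Then, in Section 4 we reduce Besov functions to sparse vectors and obtain the rate $n^{-s/d}$ with no logarithmic loss. Section 5 gives the matching lower bound. This settles the continuous problem for all $1\le p\le\infty$, and the Lipschitz problem with constants independent of $n$ for all $p<\infty$. For $p=\infty$ we fall short of bounded constants by a factor $(\log\log n)^2$.

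### 1.1 Related work

Yarotsky (2017) and Yarotsky and Zhevnerchuk (2020) gave continuous selections for Hölder classes, where $\tau=\infty$. Suzuki (2019) reached the rate $n^{-s/d}$ up to logarithms for $\tau<p$, by a discontinuous choice of B-splines. Without continuity the optimal rate is $n^{-2s/d}$ (Yarotsky, 2018; Siegel, 2023). Kainen, Kůrková and Vogt (1999) showed that best approximation by shallow nets is in general not continuous.

Other works allow an arbitrary decoder in place of a net. The lower bound goes back to DeVore, Howard and Micchelli (1989); see Siegel (2024) for $\tau>p$. DeVore et al. (1993) matched it using continuous thresholding and a topological embedding. Cohen et al. (2022) introduced the notion of stability that we use, and attained optimal stable rates in Hilbert spaces by Lipschitz extension. Neither argument bounds the size of a net that computes the decoder.

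We also borrow several standard devices. Expanders and bit tests come from sparse recovery (Cormode and Muthukrishnan, 2005; Berinde et al., 2008). Berger et al. (2022) use repeated rounds of hashing for a discrete assignment problem. Our tables use bit extraction (Bartlett et al., 1998; Yarotsky, 2018), and our treatment of cell boundaries is a variant of the shifting argument of Lu et al. (2021).

## 2 Preliminaries

**Notations.** Let $\Omega=[0,1]^d$ and $t_+=\max(t,0)$. Soft thresholding at $\vartheta$ is the map $t\mapsto \operatorname{sign}(t)(|t|-\vartheta)_+$. An empty maximum is $0$. Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on $d,s,\tau,q,p$.

**Besov balls.** Fix $1\le p\le\infty$, $0<\tau,q\le\infty$ and $s>0$ with
$$\delta:=s-d/\tau+d/p>0 .$$
Let $K$ be the unit ball of $B^s_q(L_\tau(\Omega))$, defined by the modulus of smoothness of some order $r>s$. It is compact in $L_p$. If $p=\infty$, it is bounded in a Hölder space. Lowering $\tau$ enlarges $K$, so for upper bounds we may assume $\tau<p$ while keeping $\delta>0$.

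**Neural network.** We consider fully connected ReLU nets with width $W$, depth $n$ and scalar output. We write $f_\theta$ for the function computed with parameters $\theta$.

**Stable selection.** The map $\theta\mapsto f_\theta$ multiplies weights together, so it is not globally Lipschitz in any norm and its domain must be restricted. We freeze some parameters at values independent of the target. The remaining *trainable* parameters form a vector $y\in\mathbb R^I$, and $M(y)$ is the function that the net computes.

**Definition 1 (Stable Selection).** A map $a:L_p\to\mathbb R^I$ is a **$(\gamma_1,\gamma_2)$-stable selection** if there is a norm $\|\cdot\|_Y$ on $\mathbb R^I$ such that
$$\|a(f)-a(f')\|_Y\le\gamma_1\|f-f'\|_p,\qquad \|M(y)-M(y')\|_p\le\gamma_2\|y-y'\|_Y$$
for all $f,f'\in L_p$ and all $y,y'\in\mathbb R^I$. Its **error** is $\sup_{f\in K}\|f-M(a(f))\|_p$.

This is the definition of Cohen et al. (2022), with the added requirement that the decoder be the net itself.

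## 3 Stable coding of sparse vectors via dropout

In this section we store a nonnegative vector $c$ with at most $k$ nonzero entries, indexed by *addresses* $\lambda\in\{0,\dots,N-1\}$.

A **unit** is an array $y\in\mathbb R^{\ell\times\{0,1\}}$. Its output on a *tag* $\omega\in\{0,1\}^\ell$ is
$$\operatorname{out}(y,\omega)=\Big(\min_{l\le \ell}\,(y_{l,\omega_l}-y_{l,1-\omega_l})\Big)_+ .$$
This is $2$-Lipschitz in $\|y\|_\infty$, and it is positive for at most one tag. We think of that tag as the position of the unit, and of the value as its output weight.

**Lemma 1.** *Suppose a set of addresses with distinct tags $\omega(\lambda)$ shares a unit. Let $y_{l,b}$ be the largest $c_\lambda$ among those with $\omega_l(\lambda)=b$. Then for each address $\lambda$ in the set,*
$$\operatorname{out}(y,\omega(\lambda))=\Big(c_\lambda-\max_{\mu\ne\lambda}c_\mu\Big)_+,$$
*where $\mu$ ranges over the set. The output on every other tag is zero.*

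So the unit changes position only while it is dropped out, as in the paths of Kuditipudi et al. Figure 1 shows an example.

| $(c_\lambda,c_\mu)$ | $(1,0)$ | $(1,\frac12)$ | $(1,1)$ | $(\frac12,1)$ | $(0,1)$ |
|---|---|---|---|---|---|
| position | $\lambda$ | $\lambda$ | none | $\mu$ | $\mu$ |
| output weight | $1$ | $\frac12$ | $0$ | $\frac12$ | $1$ |

*Figure 1: A unit passes from $\lambda$ to $\mu$. Other units carry the two values in the meantime.*

To obtain redundancy we use $D$ rows of $m$ units. In row $t$, address $\lambda$ is assigned to unit $\pi_t(\lambda)$.

**Definition 2 (Dropout Stability).** The maps $\pi_1,\dots,\pi_D$ are **$(k,\eta)$-dropout stable** if the following holds for every set $A$ of at most $k$ addresses. There are at most $\eta D|A|$ pairs $(t,\lambda)$ with $\lambda\in A$ such that $\lambda$ shares its unit in row $t$ with another element of $A$.

**Lemma 2.** *For $1\le k\le N$ and $0<\eta<1$, such maps exist with $m=\lceil44k/\eta\rceil$ and $D=\lceil 2\eta^{-1}\log_2(4N/k)\rceil$. Moreover, each map $\lambda\mapsto(\pi_t(\lambda),\lfloor\lambda/m\rfloor)$ can be taken to be injective.*

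We allow two kinds of tags, both written in binary.

- The *short* tag of $\lambda$ is $\lfloor\lambda/m\rfloor$, with $\ell=\lceil\log_2(2N/k)\rceil$. Address $\lambda$ reads only the unit $\pi_t(\lambda)$ in row $t$.
- The *long* tag of $\lambda$ is $\lambda$ itself, with $\ell=\lceil\log_2(2N)\rceil$. Address $\lambda$ reads every unit, so decoding does not require the maps $\pi_t$.

The encoder $\operatorname{Enc}(c)$ fills each unit $y^{t,\sigma}$ as in Lemma 1. For the decoder, let $o_t(\lambda)$ be the largest value of $\operatorname{out}(y^{t,\sigma},\omega(\lambda))$ over the units that $\lambda$ reads in row $t$. For $p<\infty$ put
$$\operatorname{Dec}(y)_\lambda=\frac1D\sum_t o_t(\lambda),\qquad \|y\|^p=\frac1D\sum_{t,\sigma}\|y^{t,\sigma}\|_\infty^p .$$
For $p=\infty$ put $\operatorname{Dec}(y)_\lambda=\max_t o_t(\lambda)$ and $\|y\|=\|y\|_\infty$. We call the pair $(\operatorname{Enc},\operatorname{Dec})$ a **code**, and write $\operatorname{Res}(c)=c-\operatorname{Dec}(\operatorname{Enc}(c))$.

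**Theorem 1.** *With the $\ell_p$ norm on vectors, $\operatorname{Enc}$ is $1$-Lipschitz on $\mathbb R^N_+$ and $\operatorname{Dec}$ is $4$-Lipschitz everywhere. Also $0\le\operatorname{Res}(c)\le c$. If $c$ has at most $k$ nonzero entries, then:*

1. *for $p<\infty$, $\|\operatorname{Res}(c)\|_p\le\eta^{1/p}\|c\|_p$;*
2. *for $p=\infty$, $\operatorname{Res}(c)$ has at most $\eta k$ nonzero entries.*

*For $p=\infty$, the map $\operatorname{Res}$ is moreover $1$-Lipschitz on $\mathbb R_+^N$.*

What is lost to dropout can be stored in a second code, and so on. The proofs are given in Appendix A.

## 4 Stable approximation of Besov balls

The main theorem is the following.

**Theorem 2.** *There is a width $W$, depending only on $d$, such that for every $n\ge16$ the net of width $W$ and depth $n$ has a $(C,\gamma)$-stable selection with error at most $Cn^{-s/d}$. Here $\gamma=C$ if $p<\infty$, and $\gamma=C(\log\log n)^2$ if $p=\infty$.*

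**Remark 1.** Only biases are trained. The frozen weights may be large and of high precision, and we make no claim about perturbing them.

It suffices to treat large $n$ of the form $2^{j_*d}$, with depth $O(n)$. Let $\mathcal D_j$ be the partition of $\Omega$ into $n2^{jd}$ equal dyadic cubes. Let $P_j$ be the orthogonal projection onto piecewise polynomials on $\mathcal D_j$ of degree less than $r$ in each variable. Put
$$F=n^{s/d}f,\qquad h=F-P_0F .$$
We will store $P_0F$ directly, so the task is to approximate $h$ with error $O(1)$.

On each cube we expand polynomials in monomials of the local coordinates, which range over $[0,1]^d$. For a fixed monomial, the positive and negative parts of its coefficients form two nonnegative vectors indexed by $\mathcal D_j$. We call these $2r^d$ vectors the **blocks** of the piecewise polynomial.

### 4.1 Slicing by height

One could try to code the details of $h$ level by level. However, the Lipschitz constants would accumulate over the levels, and large coefficients would require many codes in succession. For $p<\infty$ we avoid both problems by slicing $h$ according to its pointwise size.

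For $H\ge2$ and constants $0<b<A$, let $\psi_H$ be the odd function given for $t\ge0$ by the first formula below, and let $\varphi_H$ be given for all $t$ by the second:
$$\psi_H(t)=\min(t,\,2t-H^b,\,H^A)_+,\qquad \varphi_H(t)=\min(t,\,2t-H,\,H^2)_+ .$$
Both are $2$-Lipschitz. The slice at height $H$ sees only $\psi_H(h)$, and it is responsible only for $\varphi_H(\pm h)$.

**Lemma 3.** *Let $\tau<p<\infty$. There are constants $b,A,R$ such that for every $H\ge2$ there exist levels $j_1<\dots<j_R\le C\log H$ and thresholds $\vartheta_1,\dots,\vartheta_R$ with the following property. For $f\in K$ put*
$$v=\psi_H(h),\qquad V_1=P_{j_1}v,\qquad V_i=P_{j_i}v-P_{j_{i-1}}v\quad(2\le i\le R).$$
*Let $U_i$ be $V_i$ with its coefficients on $\mathcal D_{j_i}$ soft thresholded at $\vartheta_i$, and let $u=\sum_iU_i$. Then:*

1. *every block of every $U_i$ has at most $CnH^{-c}$ nonzero entries;*
2. *$\|\varphi_H(\pm u)-\varphi_H(\pm h)\|_p\le CH^{-c}$.*

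Each slice therefore needs only a bounded number of levels and codes. With heights $H=2^{2^g}$, a small change of $h$ at one point affects only a bounded number of slices.

### 4.2 From codes to networks

Fix a large constant $C_*$. A **code with slack $S$**, where $2\le S\le C_*n$, is a code with
$$k=\lfloor C_*n/S\rfloor,\qquad \eta=S^{-1/4},\qquad k\le N\le nS^{C_*}.$$
We add unused addresses if necessary to ensure $N\ge k$.

**Lemma 4.** *A code with slack $S$ has a choice of tags for which a net of constant width and depth $O(nS^{-1/4}+n^{3/4})$ computes $\lambda\mapsto\operatorname{Dec}(y)_\lambda$. The entries of $y$ are its only trainable parameters. Each occurs once, as a bias, and is first clipped to a prescribed interval $[0,B]$.*

The slacks in our construction grow quickly enough that these depths sum to $O(n)$. The detailed proofs are given in Appendix B.

## 5 No continuous selection does better

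The lower bound is known (DeVore, Howard and Micchelli, 1989; Siegel, 2024). We include a short proof in Appendix C.

**Theorem 3.** *For every continuous $a:K\to\mathbb R^P$ and every map $M:\mathbb R^P\to L_p$,*
$$\sup_{f\in K}\|f-M(a(f))\|_p\ge cP^{-s/d}.$$

A net of fixed width and depth $n$ has $O(n)$ parameters. Theorems 2 and 3 therefore show that the optimal rate is $\Theta(n^{-s/d})$, both for continuous and for stable selection.

## References

- Bartlett, P., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Berger, A., Kuszmaul, W., Polak, A., Tidor, J., and Wein, N. (2022). Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*.
- Berinde, R., Gilbert, A., Indyk, P., Karloff, H., and Strauss, M. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*.
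- Cohen, A., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.* arXiv:2009.09907.
- Cormode, G. and Muthukrishnan, S. (2005). What's hot and what's not: tracking most frequent items dynamically. *ACM Trans. Database Syst.*
- DeVore, R., Hanin, B., and Petrova, G. (2021). Neural network approximation. *Acta Numerica*. arXiv:2012.14501.
- DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.*
- DeVore, R., Kyriazis, G., Leviatan, D., and Tikhomirov, V. (1993). Wavelet compression and nonlinear $n$-widths. *Adv. Comput. Math.*
- DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. AMS*.
- Kainen, P., Kůrková, V., and Vogt, A. (1999). Approximation by neural networks is not continuous. *Neurocomputing*.
- Kuditipudi, R., Wang, X., Lee, H., Zhang, Y., Li, Z., Hu, W., Arora, S., and Ge, R. (2019). Explaining landscape connectivity of low-cost solutions for multilayer nets. arXiv:1906.06247.
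- Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.*
- Siegel, J. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*.
- Siegel, J. (2024). Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. *J. Complexity*.
- Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
- Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. *NeurIPS*.

## A Proofs for stable coding of sparse vectors

**Proof of Lemma 1.** If the set is empty then $y=0$. Otherwise let $\mu$ maximize $c$ on the set. Any tag $\omega\ne\omega(\mu)$ differs from $\omega(\mu)$ in some bit $l$. There $y_{l,1-\omega_l}=c_\mu\ge y_{l,\omega_l}$, so the output is zero.

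For $\omega=\omega(\mu)$ we have $y_{l,\omega_l}=c_\mu$ for all $l$. Every other address differs from $\mu$ in some bit, so $\max_l y_{l,1-\omega_l}=\max_{\lambda\neq\mu}c_\lambda$. $\square$

**Proof of Lemma 2.** Split the addresses into runs on which $\lfloor\lambda/m\rfloor$ is constant. For each row and each run, independently, let $\pi_t$ be a uniformly random injection into the $m$ units.

Fix $A$ with $|A|=\alpha\le k$, and reveal the $D\alpha$ values $\pi_t(\lambda)$, $\lambda\in A$, one at a time. Call a value a *repeat* if it has already occurred in its row. Given the past, this has probability at most $\alpha/(m-\alpha)\le2\alpha/m$. The number of pairs counted in Definition 2 is at most twice the number of repeats.

Put $w=\eta D/2\ge\log_2(4N/k)$. By Lemma 5, there are at least $w\alpha$ repeats with probability at most
$$\Big(\frac{4e\alpha}{\eta m}\Big)^{w\alpha}\le\Big(\frac{\alpha}{4k}\Big)^{w\alpha}.$$
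There are at most $(eN/\alpha)^\alpha$ sets of size $\alpha$, and
$$\frac{eN}\alpha\Big(\frac\alpha{4k}\Big)^w\le\frac{eN}k\,4^{-w}<\frac14 .$$
So the total failure probability is at most $\sum_{\alpha\ge1}4^{-\alpha}<1$. $\square$

**Proof of Theorem 1.** Write $\Delta$ for the difference between the values of a quantity at two inputs. For the encoder, $\|\Delta y^{t,\sigma}\|_\infty\le\max_{\pi_t(\lambda)=\sigma}|\Delta c_\lambda|$. Each row partitions the addresses, so $\operatorname{Enc}$ is $1$-Lipschitz.

For $p=\infty$ the decoder is $2$-Lipschitz because $\operatorname{out}$ is. For $p<\infty$, Jensen's inequality gives
$$\|\Delta\operatorname{Dec}\|_p^p\le\frac1D\sum_{t,\sigma}\ \sum_{\lambda\text{ reads }(t,\sigma)}|\Delta\operatorname{out}(y^{t,\sigma},\omega(\lambda))|^p .$$
The addresses that read a given unit have distinct tags. So the inner sum has at most two nonzero terms, each at most $(2\|\Delta y^{t,\sigma}\|_\infty)^p$. Hence $\operatorname{Dec}$ is $4$-Lipschitz.

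Let $\rho_t(\lambda)=\min\big(c_\lambda,\max\{c_\mu:\mu\ne\lambda,\ \pi_t(\mu)=\pi_t(\lambda)\}\big)$. By Lemma 1, for $y=\operatorname{Enc}(c)$ we have $o_t(\lambda)=c_\lambda-\rho_t(\lambda)$. Thus $\operatorname{Res}(c)_\lambda$ is the average of the $\rho_t(\lambda)$ if $p<\infty$, and their minimum if $p=\infty$. In both cases it lies in $[0,c_\lambda]$. In the second case it is $1$-Lipschitz in $\|c\|_\infty$.

Now let $c$ have at most $k$ nonzero entries. Applying Definition 2 to $\{\lambda:c_\lambda>z\}$ gives, for every $z\ge0$,
$$\#\{(t,\lambda):\rho_t(\lambda)>z\}\le\eta D\,\#\{\lambda:c_\lambda>z\}.$$
The case $z=0$ proves part 2. Integrating against $pz^{p-1}dz$ gives $\frac1D\sum_{t,\lambda}\rho_t(\lambda)^p\le\eta\|c\|_p^p$. Part 1 follows by Jensen's inequality. $\square$

## B Proofs for stable approximation of Besov balls

We use throughout that all quasi-norms on polynomials of bounded degree are equivalent. In particular $\sup_Q|P_jv|\le C\operatorname{avg}_Q|v|$ for $Q\in\mathcal D_j$, and the $P_j$ are uniformly bounded on $L_p$.

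Let $\tau'=\max(1,\tau)$. Let $e_j$ be the function equal to $(\operatorname{avg}_Q|h-P_jh|^{\tau'})^{1/\tau'}$ on each $Q\in\mathcal D_j$. For $f\in K$, Jensen's inequality and Lemma 6 give
$$\int|h-P_jh|^\tau\le\int e_j^\tau\le C2^{-js\tau}.\tag{1}$$
Since $P_0h=0$, this includes $\int|h|^\tau\le C$. For $j'\le j$, let $w_{j',j}$ equal $\sup_Q|P_jh-P_{j'}h|$ on each $Q\in\mathcal D_j$. By (1),
$$\int w_{j',j}^\tau\le C2^{-j's\tau}.\tag{2}$$

### B.1 Slicing

**Proof of Lemma 3.** Set
$$\beta=\frac\tau{2p},\qquad \kappa=\frac{\beta\tau}{2d},\qquad \kappa'=\frac{\kappa\tau\delta}{2d},\qquad b=\min\Big(\beta,\frac{\kappa d}p\Big).$$
Let $j_0=0$ and $j_i=\lceil\kappa\log_2H\rceil+(i-1)\lceil\kappa'\log_2H\rceil$ for $i\ge1$. Choose the constant $R$, and then the constant $A$, so large that for all $H\ge2$,
$$2^{-j_Rs\tau}\le H^{-2p-1},\qquad 2^{j_Rd}H^{-A\tau}\le H^{-2p-1}.\tag{3}$$
Let $t_1=H^\beta$ and $t_i=2^{j_{i-1}d/p}$ for $i\ge2$. Note that $H^b\le t_i$ for all $i$.

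*Bounding the coefficients.* Call $Q\in\mathcal D_j$ *tall* if $\sup_Q|P_jh|>H^A$. By (2) with $j'=0$, the tall cubes of any one level have total measure at most $CH^{-A\tau}$. Call $Q\in\mathcal D_{j_i}$ *bad* if it or its ancestor in $\mathcal D_{j_{i-1}}$ is tall.

The function $\psi_H$ is within $H^b$ of clipping to $[-H^A,H^A]$. So on a cube of $\mathcal D_j$ that is not tall, $|v-P_jh|\le H^b+|h-P_jh|$. Applying $P_j$ gives, on that cube,
$$|P_jv-P_jh|\le C(H^b+e_j).\tag{4}$$
Put $E_i=w_{j_{i-1},j_i}+e_{j_i}+e_{j_{i-1}}$. This is constant on the cubes of $\mathcal D_{j_i}$, and $\int E_i^\tau\le C2^{-j_{i-1}s\tau}$. By (4), the coefficients of $V_i$ on a cube that is not bad are at most $C_1(H^b+E_i)$ in absolute value. We set $\vartheta_i=2C_1t_i$.

*Sparsity.* If $U_i$ is nonzero on a cube, then the cube is bad or $E_i>t_i$ on it. By (3) there are at most $CnH^{-1}$ bad cubes. By Markov's inequality, the number of cubes with $E_i>t_i$ is at most
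$$Cn2^{j_id}\,t_i^{-\tau}\,2^{-j_{i-1}s\tau}.$$
For $i=1$ this is at most $CnH^{-\beta\tau/2}$. For $i\ge2$, since $\tau\delta=s\tau-d+d\tau/p$, it equals
$$Cn2^{(j_i-j_{i-1})d}\,2^{-j_{i-1}\tau\delta}\le CnH^{-\kappa\tau\delta/2}.$$
This proves part 1.

*Error.* Outside the bad cubes, $|U_i-V_i|\le C\min(t_i,H^b+E_i)$. Also $\sum_iV_i=P_{j_R}v$. Together with (4), this gives $|u-h|\le C_2H^\beta+G$ there, where
$$G=C\sum_{i\ge2}\min(t_i,E_i)+Ce_{j_R}+|h-P_{j_R}h| .$$
The function $\varphi_H$ is $2$-Lipschitz, takes values in $[0,H^2]$, and vanishes below $H/2$. Hence outside the bad cubes
$$|\varphi_H(\pm u)-\varphi_H(\pm h)|\le 2C_2H^\beta\,\mathbf 1\{|h|>H/2-C_2H^\beta\}+\min(2G,H^2).$$
We bound the integral of the $p$-th power of each contribution.

- The indicator is supported on a set of measure at most $CH^{-\tau}$. This is Markov's inequality if $C_2H^\beta\le H/4$, and otherwise $H$ is bounded. So the first term contributes $CH^{\beta p-\tau}=CH^{-\tau/2}$.
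- For $i\ge2$, $\int\min(t_i,E_i)^p\le t_i^{p-\tau}\int E_i^\tau\le C2^{-j_{i-1}\tau\delta}\le CH^{-\kappa\tau\delta}$.
- The last two terms of $G$, capped at $H^2$, contribute at most $CH^{2(p-\tau)}2^{-j_Rs\tau}\le CH^{-1}$, by (1) and (3).
- The bad cubes contribute at most $CH^{2p}H^{-A\tau}\le CH^{-1}$.

This proves part 2. $\square$

### B.2 Computing the decoder

We describe nets as straight-line *programs* with real registers. An instruction sets one register to an affine function of the registers, or to its own positive part, or to $(y_i)_+$ for a trainable bias $y_i$. Storing each register $u$ as the pair $(u_+,(-u)_+)$ turns a program into a ReLU net with two neurons per register and one layer per instruction.

The following operations use $O(1)$ registers.

- Minima, maxima and clipping take $O(1)$ instructions.
- For an integer $u$, we have $\mathbf 1\{u\ge0\}=(u+1)_+-u_+$ and $\mathbf 1\{u=0\}=(1-|u|)_+$. So the digits of a $w$-bit integer can be produced one at a time in $O(w)$ instructions. Division by a fixed integer has the same cost.
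- For a bit $\epsilon$ and $|u|\le B$, we have $\epsilon u=\max(\min(u,B\epsilon),-B\epsilon)$. So a bounded register can be multiplied exactly by a $w$-bit dyadic number in $O(w)$ instructions.
- A fixed table of $N$ integers with $w$ bits each can be read in $O(w\sqrt N)$ instructions. Pack the entries into $\lceil\sqrt N\rceil$ integers of $w\lceil\sqrt N\rceil$ bits. Select the right integer by equality tests. Then run through its digits and keep those of the wanted entry.

**Proof of Lemma 4.** Go through the rows, and through the units of each row, keeping running sums and maxima. For each unit, regenerate the digits of the tag. Load and clip the two parameters that belong to each digit, and compute $\operatorname{out}$ as a running minimum. This takes $O(\ell)$ instructions per unit. With short tags, we also read $\pi_t(\lambda)$ from a table once per row, and multiply the output of unit $\sigma$ by $\mathbf 1\{\pi_t(\lambda)=\sigma\}$.

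Since $N/k\le S^C$, Lemma 2 gives $m=O(nS^{-3/4})$ and $D=O(S^{1/4}\log S)$. We use short tags if $S\le n^\zeta$ and long tags otherwise, where $\zeta>0$ is a small constant. In both cases $\ell=O(\log S)$. So the units cost
$$O(Dm\ell)=O(nS^{-1/2}\log^2S)=O(nS^{-1/4}).$$
With short tags, the tables and the division by $m$ cost $O(D\sqrt N\log n)$. This is $O(n^{3/4})$ if $\zeta$ is small enough. $\square$

### B.3 The main theorem

**Proof of Theorem 2.** We work with $F=n^{s/d}f$. Multiplying the output and the norm $\|\cdot\|_Y$ by $n^{-s/d}$ at the end restores the scale and preserves both Lipschitz constants.

We first construct the selection $a$ and an *ideal* decoder $M_0$, whose outputs may jump across the boundaries of cubes. We then realize it by a net. The blocks of $P_0F$ are stored directly, as $O(n)$ parameters $y^{\rm base}$. Write $\Pi(y)$ for the piecewise polynomial that these parameters define.

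**Ideal decoder for $p<\infty$.** Apply Lemma 3 with $H_g=2^{2^g}$ for $g\ge0$, and write $\psi_g,\varphi_g,u_g$ for the resulting objects. Put $S_g=2H_g^c$, with $c$ as in that lemma. For $C_*$ large, every block of slice $g$ has length at most $nS_g^{C_*}$, and for $f\in K$ it has at most $C_*n/S_g$ nonzero entries. If $S_g>C_*n$, then $u_g=0$ on $K$ and we omit the slice. There remain $O(\log\log n)$ slices, all with $H_g\le n^C$.

Let $\nu=\lceil4p(A+1)/c\rceil$. Each block $\mathbf c$ of slice $g$ is stored in $\nu$ codes with slack $S_g$, as
$$\operatorname{Enc}(\mathbf c),\ \operatorname{Enc}(\operatorname{Res}\mathbf c),\ \dots,\ \operatorname{Enc}(\operatorname{Res}^{\nu-1}\mathbf c).$$
These formulas define $a$ on all of $L_p$. A block is decoded by adding the outputs of its $\nu$ decoders. Let $\tilde u_g(y)$ be the function assembled from the decoded blocks of slice $g$, with $\tilde u_g=0$ for omitted slices. Define
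$$M_0(y)=\Pi(y)+\max_g\varphi_g(\tilde u_g)-\max_g\varphi_g(-\tilde u_g),$$
$$\|y\|_Y^p=\frac1n\|y^{\rm base}\|_p^p+\sum_{\text{codes}}|Q_{\rm code}|\,\|y^{\rm code}\|^p ,$$
where $|Q_{\rm code}|$ is the volume of the cubes that index the code.

*Error.* Let $f\in K$ and $y=a(F)$. The error in a decoded block is $\operatorname{Res}^\nu\mathbf c$. Since $|\psi_g|\le H_g^A$, Theorem 1 gives
$$\|\tilde u_g-u_g\|_p\le CS_g^{-\nu/(4p)}H_g^A\le CH_g^{-1}.$$
We have $0\le\varphi_g(t)\le t_+$, and $\varphi_g(t)=t$ on $[H_g,H_{g+1}]$. So $\max_g\varphi_g(t)-\max_g\varphi_g(-t)$ is within $2$ of $t$ for every $t$. By Lemma 3,
$$\|M_0(y)-F\|_p\le2+\sum_{g\ge0}\sum_\pm\|\varphi_g(\pm\tilde u_g)-\varphi_g(\pm h)\|_p\le C .$$

*Stability of the selection.* The derivative $\psi_g'(t)$ vanishes unless $b2^g\le\log_2(2|t|)\le(A+1)2^g$. For each $t$ this holds for at most $C$ values of $g$. Therefore $\sum_g|\psi_g(t)-\psi_g(t')|\le C|t-t'|$, and so
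$$\sum_g\|\Delta\psi_g(h)\|_p^p\le C\|\Delta h\|_p^p\le C\|\Delta F\|_p^p .$$
The projections are bounded and thresholding is $1$-Lipschitz. Hence each block of slice $g$ satisfies $|Q|\,\|\Delta\mathbf c\|_p^p\le C\|\Delta\psi_g(h)\|_p^p$. The map $\operatorname{Res}$ is $5$-Lipschitz, $\nu$ is a constant, and each slice has $O(1)$ blocks. Adding the base term gives $\|\Delta a\|_Y\le C\|\Delta F\|_p$.

*Stability of the decoder.* Let $y,y'$ be arbitrary. Let $Z_{\rm code}(x)$ be $|\Delta\operatorname{Dec}(y^{\rm code})|$ at the cube containing $x$. Let $Z_{\rm base}(x)$ be the sum of the entries of $|\Delta y^{\rm base}|$ at the cube containing $x$. Monomials are bounded by $1$, so
$$|\Delta M_0|\le Z:=Z_{\rm base}+4\max_g\sum_{\text{codes of slice }g}Z_{\rm code}.$$
Each inner sum has $O(1)$ terms. So $Z^p\le C(Z_{\rm base}^p+\sum_{\rm codes}Z_{\rm code}^p)$, and Theorem 1 gives $\|Z\|_p\le C\|\Delta y\|_Y$.

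**Ideal decoder for $p=\infty$.** Now $\delta=s-d/\tau$. Let $j_0=0$ and $j_i=j_{i-1}+1+\lfloor\tau\delta j_{i-1}/(4d)\rfloor$. Let $U_i$ be $P_{j_i}h-P_{j_{i-1}}h$ with its coefficients soft thresholded at $2^{-j_{i-1}\delta/2}$. The thresholds are summable, and $P_jF\to F$ uniformly for $f\in K$. So $|h-\sum_iU_i|\le C$ at every point.

By (2) and Markov's inequality, the number of nonzero entries in a block of $U_i$ is at most
$$Cn2^{(j_i-j_{i-1})d}\,2^{-j_{i-1}\tau\delta/2}\le C_*n/S_i,\qquad S_i:=2^{1+j_{i-1}\tau\delta/4}.$$
The length of the block is at most $nS_i^{C_*}$. We store the block in a code with slack $S_i$, its residual in a code with slack $S_i^{5/4}$, the next residual with slack $S_i^{25/16}$, and so on. We stop when the slack exceeds $C_*n$. By part 2 of Theorem 1, each residual is sparse enough for its code, and the last one is zero.

Let $M_0(y)$ be $\Pi(y)$ plus all the decoded pieces, and let $\|\cdot\|_Y$ be the maximum norm. For $f\in K$ we have $M_0(a(F))=P_0F+\sum_iU_i$, so the error is at most $C$ at every point. Since $\operatorname{Res}$ and $\operatorname{Enc}$ are $1$-Lipschitz, $a$ is $C$-Lipschitz.

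Only $O(\log\log n)$ levels are used, and each has $O(\log\log n)$ codes. So $|\Delta M_0|\le Z:=Z_{\rm base}+\sum_{\rm codes}Z_{\rm code}$, and $\|Z\|_\infty\le C(\log\log n)^2\|\Delta y\|_Y$.

**Evaluating at grid points.** In both cases all levels used are $O(\log n)$, and for $f\in K$ the entries of $a(F)$ lie in $[0,B]$ with $B=n^C$. From now on $M_0$ first clips its parameters to $[0,B]$. This preserves the error and the Lipschitz bound, and gives $|M_0(y)|\le B'$ for all $y$ and some $B'>0$.

Let $J=\lceil C\log n\rceil$ with $C$ large, so that the grid $2^{-J}\mathbb Z^d$ refines all the partitions used. Let $z(t)$ be $\lfloor2^Jt\rfloor$ clipped to $[0,2^J-1]$. Apply $z$ coordinatewise, and put $G_y(x)=M_0(y)(2^{-J}z(x))$ for $x\in\mathbb R^d$.

Given the integer vector $z(x)$, a program with $O(d)$ registers computes $G_y(x)$ exactly. For each block it finds the address of the relevant cube, runs the decoders of Lemma 4, and multiplies by the monomial. The address and the product take $O(J)$ instructions. The results are combined by running sums and maxima. The base parameters are read by equality tests in $O(n)$ instructions.

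In both constructions $\sum_{\rm codes}S^{-1/4}\le C$, and there are $O((\log\log n)^2)$ codes. So the program has $O(n)$ instructions. Let $T(z,y)$ be its output on an arbitrary $z\in\mathbb R^d$, clipped to $[-B',B']$.

**Removing the discontinuities.** Let $0<\xi\le2^{-J}/(8d+8)$. Compute $z(t)$ by binary search, replacing each test $\mathbf 1\{u\ge0\}$ by the ramp that rises from $0$ to $1$ on $[-\xi,0]$. This takes $O(J)$ instructions. The result $\tilde z(t)$ equals $z(t)$ unless $t$ lies in an interval $(l2^{-J}-\xi,\,l2^{-J})$ with $0<l<2^J$. Put
$$\chi(x)=\sum_{\iota=1}^d|\tilde z(x_\iota+\xi)-\tilde z(x_\iota-\xi)| .$$
If a coordinate of $x$ lies in one of those intervals, then $\chi(x)\ge1$. If every coordinate is at distance at least $2\xi$ from all the points $l2^{-J}$ with $0<l<2^J$, then $\chi(x)=0$.

Let $x^i=x+4i\xi(1,\dots,1)$ for $0\le i\le d$. Each coordinate violates the distance condition for at most one $i$. So $\chi(x^i)=0$ for some $i$.

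The final net has $d+1$ copies $y^0,\dots,y^d$ of the parameters. We give them the sum of their norms, and the selection sets each equal to $a(F)$. The net computes
$$M(y^0,\dots,y^d)(x)=\max_{0\le i\le d}\big[T(\tilde z(x^i),y^i)-3B'\chi(x^i)\big].$$
Its width depends only on $d$, and its depth is $O(n)$. Terms with $\chi(x^i)\ge1$ never attain the maximum. In all other terms $T(\tilde z(x^i),y^i)=G_{y^i}(x^i)$.

It follows that $|\Delta M(x)|\le\max_iZ^i(2^{-J}z(x^i))$, where $Z^i$ is the majorant $Z$ for copy $i$. Each $Z^i$ is constant on grid cells. Each value of $z(x^i)$ is taken on a subset of $\Omega$ of measure at most $2^d2^{-Jd}$. So the Lipschitz bound for $M$ exceeds that for $M_0$ by at most a constant factor.

Finally let $f\in K$ and $y=a(F)$. Then $M(x)$ lies between $\min_iG_y(x^i)$ and $\max_iG_y(x^i)$.

- If $p=\infty$, each $G_y(x^i)$ is within $C$ of the value of $F$ at a point at distance $O(2^{-J})$ from $x$. Since $F$ has Hölder norm $O(n^{s/d})$, our choice of $J$ gives $|M-F|\le C$.
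- If $p<\infty$, then $M_0(y)$ is $n^C$-Lipschitz in $x$ on each cube of the finest partition used. So $|G_y-M_0(y)|\le1$. Also $M=G_y$ outside a set of measure $O(2^J\xi)$, and $|M-G_y|\le2B'$ on that set. Taking $\xi$ small gives $\|M-F\|_p\le C$.

Rescaling by $n^{-s/d}$ completes the proof. $\square$

## C Proof of the lower bound

**Proof of Theorem 3.** Place translates $b_1,\dots,b_{2P}$ of a smooth bump of height $1$ in disjoint cubes of side $\Theta(P^{-1/d})$. For $z\in[-1,1]^{2P}$ let $f_z=cP^{-s/d}\sum_iz_ib_i$. Its $r$-th modulus of smoothness in $L_\infty$ at scale $t$ is at most $CcP^{-s/d}\min(1,tP^{1/d})^r$. Since $0<s<r$, we have $f_z\in K$ for small $c$.

Let $X$ be the union of the $P$-dimensional faces of the cube. It is $(P-1)$-connected, being the $P$-skeleton of a contractible complex. Extending over one hemisphere at a time therefore gives an odd continuous map $S^P\to X$. By the Borsuk–Ulam theorem, $a(f_z)=a(-f_z)$ for some $z\in X$.

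One of $\pm f_z$ then has error at least $\|f_z\|_p$. At least $P$ coordinates of $z$ equal $\pm1$, so $\|f_z\|_p\ge\|f_z\|_1\ge c'P^{-s/d}$. $\square$

## D Tools

**Lemma 5 (Chernoff bound).** *Suppose each of $T$ indicators equals $1$ with probability at most $\rho$, conditionally on the preceding ones. Then for every $u>0$, their sum is at least $u$ with probability at most $(eT\rho/u)^u$.*

We also use the Jackson estimate of DeVore and Popov (1988), valid for all $0<\tau\le\infty$. For $f\in K$ and each $j\ge0$, there is a piecewise polynomial of coordinate degree less than $r$, on the dyadic cubes of side $2^{-j}$, within $C2^{-js}$ of $f$ in $L_\tau$. It has the following standard consequence.

**Lemma 6.** *For $f\in K$ and $\tau<\infty$, we have $\int e_j^\tau\le C2^{-js\tau}$.*

*Proof.* Note that $h-P_jh=F-P_jF$. By the Jackson estimate there are piecewise polynomials $F_j$ on $\mathcal D_j$ with $\|F-F_j\|_\tau\le C2^{-js}$. For $\tau\ge1$ the claim follows because $P_j$ is a uniformly bounded projection on $L_\tau$.

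For $\tau<1$, put $g_i=F_{i+1}-F_i$, so that $F-F_j=\sum_{i\ge j}g_i$ almost everywhere. On $Q\in\mathcal D_j$,
$$e_j\le C\operatorname{avg}_Q|F-F_j|\le C\sum_{i\ge j}\ \sum_{Q'\in\mathcal D_{i+1},\,Q'\subset Q}2^{-(i-j)d}\sup_{Q'}|g_i| .$$
Raise this to the power $\tau$, use subadditivity, and integrate. We obtain
$$\int e_j^\tau\le C\sum_{i\ge j}2^{(i-j)d(1-\tau)}\|g_i\|_\tau^\tau\le C\sum_{i\ge j}2^{(i-j)d(1-\tau)}2^{-is\tau}.$$
Since $\delta>0$ and $p\ge1$, we have $s\tau>d(1-\tau)$. So the sum is at most $C2^{-js\tau}$. $\square$
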